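# Tracking Dominant Low-Rank Subspaces at Optimal Query Cost in Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods fine-tune large language models with forward passes alone, but their query cost grows with the size $m\times n$ of the weight matrix. AHZO (Fang et al., 2026) aims to reduce this cost by perturbing inside the dominant rank-$r$ subspace of the gradient. Its convergence theorem leaves the alignment with that subspace as an uncontrolled error, and pays a dimension factor $nr$ even under perfect alignment. We propose HSZO, a **ZO** algorithm that keeps a window of one-column **H**istorical **S**ketches of the gradient. Under the same assumptions and without a spectral gap, HSZO competes with every rule that selects row and column subspaces from exact gradients. If unknown fixed subspaces of rank $r$ carry a constant fraction of the gradient energy, an $\epsilon$-stationary point costs
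$$O\big((1+\sigma^2/\epsilon^2)\,(r^2LH/\epsilon^2+(m+n)r)\big)$$
evaluations, where $L$ is the smoothness, $H$ the initial gap and $\sigma^2$ the variance. The leading term contains neither $m$ nor $n$. Moving subspaces add a term proportional to their drift. In explicit parameter ranges, lower bounds match every term up to constants.

## 1 Introduction

Fine-tuning a large language model (LLM) by backpropagation takes much more memory than inference. MeZO [11] avoids this expense by estimating gradients from differences of loss values, at the price of many more queries. Write
$$K=LH/\epsilon^2,\qquad B=1+\sigma^2/\epsilon^2 .$$
For an $m\times n$ weight matrix, ZO-SGD finds a point with gradient norm at most $\epsilon$ using $O(mnKB)$ evaluations [8].

Gradients in fine-tuning are often close to low rank, which suggests perturbing inside a small subspace. LOZO [3] and SubZero [17] draw that subspace at random. Fang, Jin, Chang and Gu [7] propose to learn it from past updates. Their main theorem describes the benefit of a well-aligned subspace, but it does not establish alignment or bound the number of queries that alignment requires.

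We determine this cost. A single noisy product of the gradient with a random vector takes only $m$ probes. Whatever the spectrum, it reveals a direction that is correlated with the part of the gradient that the current subspace misses. Our contributions are as follows:

- We propose HSZO, which uses rank-one perturbations, no SVD, and $O((m+n)r)$ extra memory.
- We prove a convergence bound under the assumptions of [7] that has no unknown alignment factor (Theorem 1). For persistent subspaces, it lowers the leading dimension factor from $nr$ to $r^2$ (Corollary 1). Variance reduction further improves the dependence on $\epsilon$ (Theorem 2).
- We give matching lower bounds for finding the subspaces, following their drift, and optimizing inside them (Theorem 3).

## 2 Related Work

**Low-rank ZO Fine-tuning.** Building search subspaces from past gradient estimates goes back at least to ASEBO [4]. Besides AHZO, recent methods include AdaSub-ZO [13], which learns two-sided bases from finite differences, and AIM-ZO [16], which tracks activations and assumes that they cover the gradient. To our knowledge, none of these works determines how many function values are needed to find and follow the gradient subspaces. The dimension-free analysis of MeZO [11] needs a Hessian of small effective rank, which we do not assume.

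**Query Complexity with Low-rank Structure.** Two results are closest to ours. Cosson et al. [5] use $O(k/\epsilon^2+kd)$ exact directional derivatives for functions on $\mathbb R^d$ with a fixed $k$-dimensional active subspace. In our setting, $k=r^2$ and $d=mn$. Allen et al. [1] recover each gradient by matrix sensing from exact directional derivatives. They require the relative energy beyond rank $r$ to be $O(r/\min\{m,n\})$. For unstructured problems, Xia and Yuan [15] prove lower bounds that we use in Theorem 3.

| Method | Structure | Queries, up to constants |
|---|---|---|
| ZO-SGD [8] | none | $mnKB$ |
| AHZO [7], minibatched | good alignment is granted | $nrKB$ |
| Cosson et al. [5] | fixed active subspace, $\sigma=0$ | $r^2K+r^2mn$ |
| Allen et al. [1] | nearly rank-$r$ gradients, $\sigma=0$ | $(m+n)rK$ |
| HSZO | fixed subspaces carry a constant fraction of the energy | $B(r^2K+(m+n)r)$ |
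| HSZO | the same with drift, see (6) | $B(r^2K+mD_1+nD_2)$ |

**Sketching and Online Tracking.** Our sketch is one step of the randomized range finder [9]. Lemma 3 is a noisy counterpart of the expected-residual calculation for randomly pivoted Cholesky [2]. Giving the algorithm a larger window than its comparator comes from paging [12]. Fractional projections and path-length comparators come from online learning [14, 18]. We also use the geometric loop length of [10] and the recursive estimator of [6].

## 3 Preliminaries

### 3.1 Two-point Probes

We minimize $\mathcal F(W)=\mathbb E_\xi\,\mathcal F(W;\xi)$ over $W\in\mathbb R^{m\times n}$. An *evaluation* returns one value $\mathcal F(W;\xi)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. A point is $\epsilon$-stationary if $\|\nabla\mathcal F(W)\|\le\epsilon$.

Given a noise level $\tau>0$, set
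$$b=\max\{1,\lceil 4\sigma^2/\tau^2\rceil\},\qquad 0<\mu\le \frac{\tau}{20L(mn)^2}. \tag{1}$$
A *probe* in direction $Z$ draws $b$ fresh samples and returns
$$\mathcal D(W,Z)=\frac1b\sum_{i=1}^b\frac{\mathcal F(W+\mu Z;\xi_i)-\mathcal F(W-\mu Z;\xi_i)}{2\mu}. \tag{2}$$

### 3.2 Low-rank ZO Fine-tuning with Learned Subspaces

AHZO perturbs along $UV^\top$, where $U\in\mathbb R^{m\times r}$ has orthonormal columns and $V$ is Gaussian. After each period, it keeps the top $p$ left singular vectors of the accumulated update and completes the basis at random.

Let $G_t=\nabla\mathcal F(W_t)$ have singular values $s_{t,i}$. Let $\varepsilon_t$ be the alignment of the retained vectors with the top-$p$ left singular subspace of $G_t$. For $\eta<1/(4L(nr+2))$, Theorem 1 of [7] states
$$\frac1T\sum_{t<T}\|G_t\|^2\le\frac{8H}{3\eta T}+\sigma^2+O(L^2\mu^2n^3r^3)+\frac53\Big(1-\frac{r-p}{m-q}\Big)\frac1T\sum_{t<T}\Big(\|G_t\|^2-\varepsilon_t^2\sum_{i\le p}s_{t,i}^2\Big), \tag{3}$$
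where $q$ is the rank of the truncated SVD.

## 4 Methods

### 4.1 The Limitations of AHZO

**Uncontrolled Alignment.** For $r,q\ll m$, bound (3) is vacuous unless the aligned energy exceeds about $2/5$ of the total. Corollary 1 of [7] claims a lower bound on the alignment that tends to one as $L\to0$, but it cannot hold as stated. Take $p=1$ and $\mathcal F(W)=a^\top Wv$ with unit vectors $a,v$. The hypotheses of that corollary hold for every $L>0$. Yet the accumulated update has its columns in the span of $U$, so the alignment is at most $\|U^\top a\|$. For a random initial basis, this is about $\sqrt{r/m}$.

**Remaining Dimension Factor.** Even if $\varepsilon_t=1$, the step size in (3) requires $T$ of order $nrK$, because the row space is searched anew at every step.

### 4.2 Tracking Dominant Subspaces via Historical Sketches

**Sketches for Exploration.** For a random sign vector $\omega$, the $m$ probes along $e_i\omega^\top$ estimate $G_t\omega$. We orthogonalize this estimate against the left basis, append it, and discard the oldest column. The right basis is maintained in the same way. If a comparator subspace holds gradient energy that the basis misses, the new column overlaps that subspace in expectation. Orthogonal columns have total squared overlap at most $r$ with a rank-$r$ subspace. Hence such misses are rare unless the comparator moves.

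**A Small Core for Exploitation.** Given the two bases, a descent step estimates only the small matrix $U^\top G_tV$. A pilot estimate of the gradient norm sets the sketching rate.

### 4.3 Algorithmic Design of HSZO

Below, $z\in\{\pm1\}^m$ and $\omega\in\{\pm1\}^n$ always denote fresh uniform sign vectors. The law $\mathrm{Geom}(\theta)$ gives mass $\theta^j/(1+\theta)^{j+1}$ to each $j\ge0$ and has mean $\theta$.

**Algorithm 1: HSZO**

**Require:** $W_0$, iterations $T$, window $R$, rates $\lambda_1,\lambda_2>0$, noise level $\tau$.

Initialize $U=0\in\mathbb R^{m\times R}$ and $V=0\in\mathbb R^{n\times R}$. For $t=0,\dots,T-1$:

1. Compute $\hat\kappa_t^2=\tau^2+R^{-2}\sum_{k=1}^{R^2}\mathcal D(W_t,z_k\omega_k^\top)^2$.
2. Draw $J\sim\mathrm{Geom}(\lambda_1\hat\kappa_t^2)$. Repeat $J$ times: draw $\omega$ and call $\mathrm{Append}\big(U,(\mathcal D(W_t,e_i\omega^\top))_{i\le m}\big)$.
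3. Draw $J'\sim\mathrm{Geom}(\lambda_2\hat\kappa_t^2)$. Repeat $J'$ times: draw $z$ and call $\mathrm{Append}\big(V,(\mathcal D(W_t,ze_j^\top))_{j\le n}\big)$.
4. For all columns $u_i$ of $U$ and $v_j$ of $V$, set $\Psi_{ij}=\mathcal D(W_t,u_iv_j^\top)$. Update $W_{t+1}=W_t-U\Psi V^\top/L$.

**Function** $\mathrm{Append}(U,y)$: Set $x=y-UU^\top y$ and $u=x/\|x\|$, with $u=0$ if $x=0$. Delete the oldest column of $U$ and append $u$.

Beyond the weights, the algorithm stores $O((m+n)R)$ numbers.

## 5 Convergence Analysis

We use the three assumptions of [7].

**Assumption 1. *L-Smoothness:*** Every $\nabla\mathcal F(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 2. *Bounded Variance:*** For all $W$, the sample gradient is unbiased and $\mathbb E\|\nabla\mathcal F(W;\xi)-\nabla\mathcal F(W)\|^2\le\sigma^2$.

**Assumption 3. *Bounded Initial Gap:*** $\mathcal F(W_0)-\inf\mathcal F\le H$.

Fix an integer $1\le r\le\min\{m,n\}$. Let $\mathcal P_r$ consist of the matrices $0\preceq P\preceq I$ with $\operatorname{tr}P\le r$, which include all rank-$r$ orthogonal projections. A *rank-$r$ comparator* is a sequence $P_t,Q_t\in\mathcal P_r$, of sizes $m\times m$ and $n\times n$, determined by $\mathcal F$ and the run before iteration $t$. In particular, it may use the exact gradients $G_0,\dots,G_t$. Define
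$$\mathcal G=\frac1T\sum_{t<T}\mathbb E\|G_t\|^2,\qquad \mathcal E(P,Q)=\frac1T\sum_{t<T}\mathbb E\Big[\|G_t\|^2-\|P_t^{1/2}G_tQ_t^{1/2}\|^2\Big],$$
$$\mathcal V(P)=r+\sum_{t=1}^{T-1}\mathbb E\|P_t-P_{t-1}\|_* .$$
Thus $\mathcal E$ is the energy that the comparator misses, and $\mathcal V$ measures its movement. All proofs are in Appendix A.

**Theorem 1.** *Under Assumptions 1–3, let $\delta\in(0,1)$ and run HSZO with $R\ge300r/\delta$. For every rank-$r$ comparator,*
$$(1-\delta)\,\mathcal G\le\frac{6LH}{T}+5\tau^2+\mathcal E(P,Q)+\frac{42}{T}\Big(\frac{\mathcal V(P)}{\lambda_1}+\frac{\mathcal V(Q)}{\lambda_2}\Big). \tag{4}$$
*Each sample is evaluated twice, and the expected number of evaluations is at most*
$$2bT\big[2R^2+3(m\lambda_1+n\lambda_2)(\mathcal G+\tau^2)\big]. \tag{5}$$

**Remark 1 (Comparison with AHZO).** If $P_t,Q_t$ project onto the top-$r$ singular subspaces of $G_t$, then $\mathcal E=\frac1T\sum_t\mathbb E\sum_{i>r}s_{t,i}^2$. This is the residual in (3) with $p=r$ and perfect alignment. Its coefficient is $1/(1-\delta)$ in place of about $5/3$. The price is the last term of (4), which decreases as the sketching rates grow. Since (4) holds for every comparator, one may also accept a larger residual in exchange for less movement.

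The following condition turns Theorem 1 into a bound that does not refer to the trajectory.

**Assumption 4. *Persistent Subspaces:*** There are $\alpha\in(0,1]$, $\rho_1,\rho_2\in[0,\infty]$ and measurable maps $P(\cdot),Q(\cdot)$ into $\mathcal P_r$ such that, with $\epsilon_0=\epsilon/100$, for all $W\ne W'$,
$$\|P(W)^{1/2}\nabla\mathcal F(W)Q(W)^{1/2}\|^2\ge\alpha\big(\|\nabla\mathcal F(W)\|^2-\epsilon_0^2\big),$$
$$\|P(W)-P(W')\|_*\le\rho_1\|W-W'\|,\qquad \|Q(W)-Q(W')\|_*\le\rho_2\|W-W'\|.$$

The maps are unknown to the algorithm. The remaining gradient energy and the noise may have full rank. Set
$$D_i=r+\min\{\rho_iH/\epsilon,\ rK\},\qquad N^\star=B\,(r^2K+mD_1+nD_2). \tag{6}$$

**Corollary 1. *Query Complexity:*** *Suppose that Assumptions 1–4 hold and $K\ge1$.*

*(a) With suitable parameters, HSZO attains $\mathcal G\le\epsilon^2$ using $O(\alpha^{-4}N^\star)$ expected evaluations and $O((m+n)r/\alpha)$ extra memory.*

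*(b) A restarted version that is not given $r,\rho_1,\rho_2$ returns an $\epsilon$-stationary point with probability at least $9/10$, using $O_\alpha(N^\star)$ expected evaluations.*

**Remark 2 (Role of the dimension).** For finite $\rho_1,\rho_2$ and $\sigma>0$, the leading term as $\epsilon\to0$ is $r^2LH\sigma^2/\epsilon^4$. The dimensions $m,n$ multiply only $\epsilon^{-3}$, and only $\epsilon^{-2}$ when the subspaces are fixed. If the column space is fixed and the row space is arbitrary, the cost is $O(B(nrK+mr))$. Assumption 4 always holds with $r=\min\{m,n\}$ and $\rho_1=\rho_2=\infty$. Hence, for fixed $\alpha$, part (b) never exceeds the general rate $O(mnKB)$.

If a sample may be evaluated more than twice, variance reduction gives a general rate of order $mn\,\epsilon^{-3}$ [6]. Our gain persists in that setting.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $K\ge1$. A variant of HSZO that evaluates each sample at most four times returns an $\epsilon$-stationary point with probability at least $9/10$. Its expected number of evaluations is*
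$$O_\alpha\Big(r^2K\sqrt B+B\big[(m+r^2)D_1+(n+r^2)D_2\big]\Big).$$

For lower bounds we also consider the noise model of [15].

**Assumption 1′. *Lipschitz Samples:*** $\mathcal F$ is $L$-smooth and $\mathbb E\,\mathrm{Lip}(\mathcal F(\cdot;\xi))^2\le\sigma^2$.

Theorem 1 and Corollary 1 remain valid with Assumption 1′ in place of Assumptions 1–2, provided the probes are randomly shifted as in Lemma 1.

**Theorem 3.** *For each $\alpha\in(0,1)$ there is a constant $C$ such that the following holds when $K\ge C$. Consider any randomized algorithm, with arbitrary queries and sample reuse, that finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance of the stated class. Let $N$ be its worst-case expected number of evaluations.*

*(a) Under Assumptions 1–4 with $\rho_1=\rho_2=0$, if $r\max\{m,n\}\ge C\log(2B)$, then $N=\Omega_\alpha(B(m+n)r)$.*

*(b) Take Assumptions 3–4 together with either Assumptions 1–2 and $\sigma\le\epsilon$, or Assumption 1′ and $\sigma^2\ge LH$. If $r\min\{m,n\}\ge CK\log(KB)$, then $N=\Omega_\alpha(B(mD_1+nD_2))$. If $r^2\ge CK\log(KB)$, then $N=\Omega_\alpha(N^\star)$.*

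**Remark 3 (Optimality).** In the last range, the minimax complexity is $\Theta_\alpha(N^\star)$ for all $\rho_1,\rho_2\in[0,\infty]$, with no logarithmic gap. Part (a) is proved directly. Part (b) combines it with reductions to [15].

## 6 Conclusion

HSZO finds and follows dominant gradient subspaces from function values, without a spectral gap. Finding them costs $O((m+n)r)$ probes, each unit of drift costs $O(m)$ or $O(n)$ probes, and each descent step costs $O(r^2)$ probes. In the ranges of Theorem 3, the resulting total is optimal up to constants.

## A Convergence Analysis

### A.1 Conventions

Put $\kappa_t^2=\|G_t\|^2+\tau^2$. By induction, the columns of $U$ are pairwise orthogonal and have norm zero or one. The same holds for any $R$ consecutively appended vectors. Hence $\Pi_t=UU^\top$ and $\Pi_t'=VV^\top$, taken at step 4 of iteration $t$, are orthogonal projections. Write $\bar G_t=\Pi_tG_t\Pi_t'$ and $\hat G_t=U\Psi V^\top$.

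The identity $G_t=\bar G_t+(I-\Pi_t)G_t+\Pi_tG_t(I-\Pi_t')$ gives
$$\|P_t^{1/2}G_tQ_t^{1/2}\|^2\le3\big(\|\bar G_t\|^2+\Delta_t+\Delta_t'\big), \tag{7}$$
where
$$\Delta_t=\|P_t^{1/2}(I-\Pi_t)G_t\|^2,\qquad \Delta_t'=\|G_t(I-\Pi_t')Q_t^{1/2}\|^2 .$$
We bound $\Delta_t$. The bounds for $\Delta'_t$ follow by transposition.

Sign vectors satisfy $\mathbb E\langle v,\omega\rangle^4\le3\|v\|^4$. By diagonalization and Cauchy–Schwarz, all $M_1,M_2\succeq0$ and $A\in\mathbb R^{m\times n}$ therefore satisfy
$$\mathbb E[(\omega^\top M_1\omega)(\omega^\top M_2\omega)]\le3\operatorname{tr}M_1\operatorname{tr}M_2,\qquad \mathbb E(z^\top A\omega)^4\le9\|A\|^4. \tag{8}$$
Also $\mathbb E(z^\top A\omega)^2=\|A\|^2$. Lemma 1 and induction show that all iterates are square integrable, so $\mathcal G<\infty$.

### A.2 Lemmas

**Lemma 1. *Probe Error.*** *Fix $W$, and put $G=\nabla\mathcal F(W)$ and $\beta=\tau/(10\sqrt{mn})$. Under Assumptions 1–2, there is an operator $\Sigma\succeq0$ on $\mathbb R^{m\times n}$ with $\operatorname{tr}\Sigma\le\tau^2$ such that, whenever $\|Z\|^2\le mn$, the error $w=\mathcal D(W,Z)-\langle G,Z\rangle$ satisfies*
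$$|\mathbb Ew|\le\beta\|Z\|,\qquad \mathbb Ew^2\le\langle Z,\Sigma Z\rangle .$$
*The same holds under Assumption 1′ if each summand of (2) replaces $W$ by $W+\nu$, where $\nu$ is fresh and has density proportional to $\exp(-\|\nu\|/(\mu\sqrt{mn}))$.*

*Proof.* Under Assumption 1, each finite difference is within $L\mu\|Z\|^2/2\le\beta\|Z\|$ of the sample's directional derivative. Let $\Sigma_0$ be the covariance of $\nabla\mathcal F(W;\xi)$. Then $\Sigma=2\Sigma_0/b+2\beta^2I$ works, and its trace is at most $\tau^2/2+\tau^2/50$.

Under Assumption 1′, the theorems of Rademacher and Fubini show that a summand almost surely equals
$$\frac12\int_{-1}^1\langle\nabla\mathcal F(W+\nu+s\mu Z;\xi),Z\rangle\,ds .$$
Translation by $s\mu Z$ changes the density of $\nu$ by a factor of at most $e$. By Jensen's inequality, the summand has second moment at most $e\,\mathbb E\langle\nabla\mathcal F(W+\nu;\xi),Z\rangle^2$. This is a quadratic form $\langle Z,\Sigma_1Z\rangle$ with $\operatorname{tr}\Sigma_1\le e\sigma^2$.

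The mean of the summand is an average of finite differences of the $L$-smooth function $\mathcal F$. Since $\mathbb E\|\nu\|=mn\cdot\mu\sqrt{mn}$, the bias is at most $L(mn+1)\mu\sqrt{mn}\,\|Z\|\le\beta\|Z\|$. Take $\Sigma=\Sigma_1/b+\beta^2I$, whose trace is at most $(e/4+1/100)\tau^2$. ∎

The proofs of Theorem 1 and Corollary 1 use the samples only through Lemma 1, so they cover both noise models.

**Lemma 2. *Pilot Estimate.*** *Conditionally on the run before iteration $t$,*
$$\mathbb E\hat\kappa_t^2\le3\kappa_t^2,\qquad \Pr(\hat\kappa_t^2<\kappa_t^2/2)\le225/R^2 .$$

*Proof.* Drop the index $t$. Write one pilot probe as $\phi+w$, with $\phi=z^\top G\omega$. Then $\mathbb E\phi^2=\|G\|^2$ and $\mathbb Ew^2\le\operatorname{tr}\Sigma\le\tau^2$. Hence $\mathbb E(\phi+w)^2\le2\kappa^2$, which gives the first claim.

Next, $(\phi+w)^2\ge Y:=\phi^2+2\phi w$. The conditional bias of $w$ is at most $\tau/10$, so
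$$\tau^2+\mathbb EY\ge\kappa^2-\|G\|\tau/5\ge0.9\kappa^2 .$$
By (8), $\mathbb E\phi^4\le9\|G\|^4$. Diagonalizing $\Sigma$ and applying Cauchy–Schwarz and (8) gives $\mathbb E\phi^2w^2\le9\|G\|^2\tau^2$. Thus
$$(\mathbb EY^2)^{1/2}\le3\|G\|^2+6\|G\|\tau\le6\kappa^2 .$$
Chebyshev's inequality for the mean of $R^2$ independent copies bounds the probability by $36/(0.16R^2)$. ∎

**Lemma 3. *Overlap of One Sketch.*** *Fix $W$, a matrix $0\preceq P\preceq I$ and an orthogonal projection $\Pi$. Let $G=\nabla\mathcal F(W)$, $\kappa^2=\|G\|^2+\tau^2$ and $y=(\mathcal D(W,e_i\omega^\top))_{i\le m}$. Let $u$ be the normalization of $x=(I-\Pi)y$, with $u=0$ if $x=0$. Then*
$$\|P^{1/2}(I-\Pi)G\|^2\le7\kappa^2\,\mathbb E[u^\top Pu]+\tau^2/10 .$$

*Proof.* Write $y=G\omega+w$. Lemma 1 gives $\|\mathbb E[w\mid\omega]\|\le\beta\sqrt{mn}=\tau/10$ and
$$\mathbb E[\|w\|^2\mid\omega]\le\sum_i\langle e_i\omega^\top,\Sigma(e_i\omega^\top)\rangle=\omega^\top M\omega,$$
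where $M\succeq0$ and $\operatorname{tr}M=\operatorname{tr}\Sigma\le\tau^2$.

Put $X=P^{1/2}(I-\Pi)G$. We may assume $X\ne0$. Since $P^{1/2}x=X\omega+P^{1/2}(I-\Pi)w$,
$$\mathbb E\langle P^{1/2}x,X\omega\rangle\ge\|X\|^2-\tau\|X\|/10 .$$
On the other hand, $\|P^{1/2}x\|\le\|P^{1/2}u\|\,\|y\|$. By Cauchy–Schwarz,
$$\mathbb E\langle P^{1/2}x,X\omega\rangle\le\big(\mathbb E\,u^\top Pu\big)^{1/2}\big(\mathbb E\|y\|^2\|X\omega\|^2\big)^{1/2}.$$
Minkowski's inequality and (8) bound the last factor by $\sqrt3(\|G\|+\tau)\|X\|\le\sqrt6\,\kappa\|X\|$. Therefore
$$\|X\|\le\sqrt6\,\kappa\,(\mathbb E\,u^\top Pu)^{1/2}+\tau/10 .$$
Square this and use $(a+a')^2\le\frac76a^2+7a'^2$. ∎

Let $g_t$ be the sum of $u^\top P_tu$ over the vectors $u$ appended to $U$ in iteration $t$.

**Lemma 4. *Overlap of One Iteration.*** *Condition on everything before $J\sim\mathrm{Geom}(\theta)$ is drawn in step 2. Then*
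$$\mathbb E\Delta_t\le\frac{7\kappa_t^2}{\theta}\,\mathbb Eg_t+\frac{\tau^2}{10}.$$

*Proof.* The conditioning fixes $W_t$, $P_t$ and $\theta$. Independently of $J$, generate an infinite sequence of sketches at $W_t$, of which the algorithm uses the first $J$. Let $\Pi^{(j)}$ be the projection after $j$ sketches, and let $u^{(j+1)}$ be the next appended vector. Put
$$d_j=\mathbb E\|P_t^{1/2}(I-\Pi^{(j)})G_t\|^2,\qquad o_j=\mathbb E\big[u^{(j+1)\top}P_tu^{(j+1)}\big].$$
Lemma 3 gives $d_j\le7\kappa_t^2o_j+\tau^2/10$. Since $\Pr(J>j)=\theta\Pr(J=j)$,
$$\mathbb E\Delta_t=\sum_j\Pr(J=j)\,d_j,\qquad \mathbb Eg_t=\sum_j\Pr(J>j)\,o_j=\theta\sum_j\Pr(J=j)\,o_j .$$
The claim follows. ∎

**Lemma 5. *Total Overlap.*** *If $S$ vectors are appended to $U$ during the run, then*
$$\sum_{t<T}\mathbb Eg_t\le\mathcal V(P)+\frac rR\,\mathbb ES .$$

*Proof.* Cut the appended vectors into $\lceil S/R\rceil$ consecutive blocks of at most $R$ vectors. Consider a block whose first and last vectors arrive in iterations $t_0$ and $t_1$. Let $A_t$ be the sum of $uu^\top$ over its vectors arriving in iteration $t$ or later. By orthogonality, $0\preceq A_t\preceq I$. The block contributes
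$$\langle P_{t_0},A_{t_0}\rangle+\sum_{t_0<t\le t_1}\langle P_t-P_{t-1},A_t\rangle\le r+\sum_{t_0<t\le t_1}\|P_t-P_{t-1}\|_*$$
to $\sum_tg_t$. The intervals $(t_0,t_1]$ of different blocks are disjoint. Sum over the blocks, use $\lceil S/R\rceil\le1+S/R$, and take expectations. ∎

**Lemma 6. *Descent in the Core.*** *HSZO satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\bar G_t\|^2\le\frac{2LH}{T}+\tau^2 .$$
*If $\tau^2\le LH$ and $T=\lceil LH/\tau^2\rceil$, then also $\sum_{t<T}\mathbb E\|W_{t+1}-W_t\|\le6H/\tau$.*

*Proof.* We have $\hat G_t=\Pi_t\hat G_t\Pi_t'$, so $\langle G_t,\hat G_t\rangle=\langle\bar G_t,\hat G_t\rangle$. For a step $W_{t+1}=W_t-\eta\hat G_t$, smoothness gives
$$\mathcal F(W_{t+1})\le\mathcal F(W_t)-\frac\eta2\|\bar G_t\|^2+\frac\eta2\|\hat G_t-\bar G_t\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|W_{t+1}-W_t\|^2. \tag{9}$$
The nonzero matrices $u_iv_j^\top$ are orthonormal. Lemma 1 therefore gives $\mathbb E\|\hat G_t-\bar G_t\|^2\le\tau^2$. Summing (9) with $\eta=1/L$ proves the first claim.

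For the stated $T$, the root mean square of $\|\hat G_t\|$ is at most $(\sqrt3+1)\tau\le3\tau$. The expected path length is thus at most $3T\tau/L\le6H/\tau$. ∎

### A.3 Theorems

**Proof of Theorem 1.** When $\hat\kappa_t^2\ge\kappa_t^2/2$, apply Lemma 4 with $\theta=\lambda_1\hat\kappa_t^2$. Otherwise use $\Delta_t\le\|G_t\|^2$. Since $g_t\ge0$, Lemma 2 yields
$$\mathbb E\Delta_t\le\frac{14}{\lambda_1}\mathbb Eg_t+\frac{\tau^2}{10}+\frac{225}{R^2}\mathbb E\|G_t\|^2 .$$
Lemma 2 also gives
$$\mathbb ES=\lambda_1\sum_{t<T}\mathbb E\hat\kappa_t^2\le3\lambda_1T(\mathcal G+\tau^2). \tag{10}$$
By Lemma 5,
$$\frac1T\sum_{t<T}\mathbb E\Delta_t\le\frac{14\mathcal V(P)}{\lambda_1T}+\frac{42r}{R}(\mathcal G+\tau^2)+\frac{\tau^2}{10}+\frac{225}{R^2}\mathcal G .$$
Insert this bound, its transpose and Lemma 6 into (7):
$$\mathcal G-\mathcal E(P,Q)\le\frac{6LH}{T}+\Big(3.6+\frac{252r}{R}\Big)\tau^2+\Big(\frac{252r}{R}+\frac{1350}{R^2}\Big)\mathcal G+\frac{42}{T}\Big(\frac{\mathcal V(P)}{\lambda_1}+\frac{\mathcal V(Q)}{\lambda_2}\Big).$$
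Since $252r/R\le0.84\delta$ and $1350/R^2\le0.015\delta$, this proves (4).

Steps 1 and 4 each use $R^2$ probes. A left sketch uses $m$ probes and a right sketch uses $n$. Each probe costs $2b$ evaluations, so (10) and its transpose give (5). ∎

**Proof of Corollary 1.** Set
$$\tau^2=\frac{\alpha\epsilon^2}{10^4},\qquad T=\Big\lceil\frac{LH}{\tau^2}\Big\rceil,\qquad \bar D_i=r+\min\Big\{\frac{6\rho_iH}{\tau},\,2rT\Big\}=O(D_i/\alpha). \tag{11}$$
Use the comparator $P_t=P(W_t)$, $Q_t=Q(W_t)$. Lemma 6 and the bound $\|P-P'\|_*\le2r$ on $\mathcal P_r$ give $\mathcal V(P)\le\bar D_1$ and $\mathcal V(Q)\le\bar D_2$. Assumption 4 gives $\mathcal G-\mathcal E\ge\alpha\mathcal G-\tau^2$. Suppose that
$$R\ge600r/\alpha,\qquad \lambda_i\ge42\bar D_i/(T\tau^2)\quad(i=1,2). \tag{12}$$
Theorem 1 with $\delta=\alpha/2$ then gives $\frac\alpha2\mathcal G\le14\tau^2$, that is,
$$\mathcal G\le28\tau^2/\alpha=0.0028\,\epsilon^2. \tag{13}$$

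(a) Take the smallest parameters allowed by (12). Substitute (13), $b=O(B/\alpha)$ and $T=O(K/\alpha)$ into (5).

(b) Run independent stages from $W_0$ with $R=64,128,256,\dots$, using
$$\lambda_1=R^2/(m\tau^2),\qquad \lambda_2=R^2/(n\tau^2).$$
In each stage, choose $t$ uniformly from $\{0,\dots,T-1\}$ in advance. Abandon the stage if it would exceed $4000R^2T/\alpha$ probes. Otherwise return $W_t$ if $\hat\kappa_t^2\le\epsilon^2/2$, and go to the next stage if not.

By Lemma 2, the probability of ever returning a point with $\|G_t\|>\epsilon$ is at most $\sum_R225/R^2<1/10$.

Condition (12) holds once $R\ge R_*$, where
$$R_*^2=O_\alpha\big(r^2+(mD_1+nD_2)/T\big).$$
For such a stage, (5) and (13) bound the expected number of probes in the uncapped run by $176R^2T/\alpha$. Also $\mathbb E\hat\kappa_t^2\le3(\mathcal G+\tau^2)\le0.0087\epsilon^2$. By Markov's inequality, the stage fails to return with probability at most $0.044+0.0174<1/8$. The caps grow by a factor of four, so the expected total is $O(R_*^2T/\alpha)$ probes. This is $O_\alpha(N^\star)$ evaluations. ∎

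**Proof of Theorem 2.** Use (11) and the same comparator. Set $R=\lceil10^4r/\alpha\rceil$ and $k=\lceil\sqrt b\rceil$, and divide the bound on $\mu$ in (1) by $k$. Modify Algorithm 1 as follows.

- Omit step 1, and use the constant means $\theta_i=10^4\bar D_i/(\alpha T)$ in steps 2 and 3.
- Call iteration $t$ a *refresh* if $k$ divides $t$ or a sketch was taken in it. At a refresh, compute $\Psi$ as in step 4.
- At any other iteration, add to $\Psi_{ij}$ the difference of the probes at $W_t$ and $W_{t-1}$ along $u_iv_j^\top$. These two probes share $k$ fresh samples.
- Use step size $1/(3L)$ and return a uniformly random iterate $\hat W$.

*Descent.* The sketch counts are now independent of all samples and sign vectors, so we condition on them. Let $\Psi_t^0$ be computed from the same points and samples as $\Psi_t$, but with exact directional derivatives. There are at most $mn$ nonzero entries, each involving fewer than $2k$ probes. Hence
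$$\|\Psi_t-\Psi_t^0\|\le kL\mu\sqrt{mn}\le\tau/20 .$$
At a refresh, $\Psi_t^0-U^\top G_tV$ has mean square at most $\sigma^2/b\le\tau^2/4$. Between refreshes, the bases are fixed and the increments of this error are conditionally centered. By Assumption 1 and orthonormality, each increment has conditional mean square at most $L^2\|W_t-W_{t-1}\|^2/k$. It persists for fewer than $k$ iterations. Therefore
$$\sum_{t<T}\mathbb E\|\hat G_t-\bar G_t\|^2\le T\tau^2+2L^2\sum_{t<T}\mathbb E\|W_{t+1}-W_t\|^2 .$$
Sum (9) with $\eta=1/(3L)$ and remove the conditioning:
$$\frac1T\sum_{t<T}\mathbb E\big[\|\bar G_t\|^2+4L^2\|W_{t+1}-W_t\|^2\big]\le\frac{6LH}{T}+\tau^2\le7\tau^2 .$$
The expected path length is again at most $6H/\tau$. Thus $\mathcal V(P)\le\bar D_1$ and $\mathcal V(Q)\le\bar D_2$.

*Tracking.* Divide the inequality of Lemma 4 by $\|G_t\|^2+\epsilon^2\ge\kappa_t^2$. Lemma 5 with $\mathbb ES=\theta_1T$ gives
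$$\frac1T\sum_{t<T}\mathbb E\frac{\Delta_t}{\|G_t\|^2+\epsilon^2}\le\frac{7\bar D_1}{\theta_1T}+\frac{7r}{R}+\frac{\tau^2}{10\epsilon^2}\le\frac{15\alpha}{10^4}.$$
If $\|G_t\|>\epsilon$, Assumption 4 makes the left side of (7) at least $\frac\alpha3(\|G_t\|^2+\epsilon^2)$. Hence
$$\Pr(\|\nabla\mathcal F(\hat W)\|>\epsilon)\le9(7+15+15)/10^4<1/10 .$$

*Cost.* The expected number of refreshes is at most $1+T/k+(\theta_1+\theta_2)T$, and each costs $2bR^2$ evaluations. Every other iteration costs $4kR^2$. The sketches cost $2bT(m\theta_1+n\theta_2)$ in expectation. Adding these terms and using $b/k\le k$ proves the bound. ∎

### A.4 Lower Bounds

**Proof of Theorem 3(a).** By symmetry assume $m\ge n$, and take $W_0=0$. Put $d=mr$, and let $x\in\mathbb R^d$ denote the first $r$ columns of $W$. For large $C$, the hypotheses imply
$$K\ge384,\qquad (1-\alpha)d\ge128\log(4dB). \tag{14}$$

*Construction.* Set $\gamma=8\epsilon$, $\ell=6\gamma/L$ and $c=\sqrt{1-\alpha}/4$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,\max\{0,1+s/\ell\}\}$. For $a\in\mathbb R^d$, let
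$$h(x)=\sqrt{\|x\|^2+\ell^2},\qquad \varphi_a(x)=c\,h(x)-\langle a,x\rangle,$$
$$\mathcal F_a(W;\xi)=\gamma\,\psi(\varphi_a(x))+\langle\xi,x\rangle,\qquad \xi\sim\mathcal N\Big(0,\frac{\sigma^2}{4d}I\Big).$$

Call $a$ *admissible* if $1/2\le\|a\|\le2$. In that case $1/4\le\|\nabla\varphi_a\|\le9/4$. Every sample gradient has Lipschitz constant at most $\gamma((9/4)^2+1/4)/\ell\le L$, and the variance is $\sigma^2/4$. Since $\psi\ge-\ell/2$, the initial gap is at most $\gamma\ell=384\epsilon^2/L\le H$.

View $a$ as an $m\times r$ matrix. Let $P$ project onto its column space, and let $Q$ project onto the first $r$ coordinates. Then
$$\|P\nabla\mathcal F_aQ\|\ge|\langle\nabla\mathcal F_a,a\rangle|/\|a\| .$$
The gradient is a multiple of $a-c\nabla h$, whose angle with $a$ has sine at most $c/\|a\|\le\sqrt{1-\alpha}$. So Assumption 4 holds with $\rho_1=\rho_2=0$.

If $\varphi_a(x)\ge0$, then $\|\nabla\mathcal F_a\|\ge2\epsilon$. Every $\epsilon$-stationary point therefore has $\varphi_a(x)<0$, which implies $\langle a,x\rangle>c\|x\|$.

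*Information bound.* Draw $a\sim\mathcal N(0,I/d)$. Put $\chi=4\gamma^2/\sigma^2\in(0,\infty]$ and
$$N_0=\big\lfloor c^2d\max\{1,1/\chi\}/32\big\rfloor .$$
Treat the output as a final query, repeated if necessary. Consider the first $N_0+1$ query points $x_j$ when $\psi$ is replaced by the identity. This run agrees with the true run up to and including the choice of the first point with $\varphi_a(x_j)<0$.

In the modified run, a query with sample $\xi_i$ reveals exactly $\langle\xi_i-\gamma a,x\rangle$. Each query depends only on earlier answers and private randomness, so the posterior is the same as for a fixed design. After $j$ answers it is Gaussian, with mean $\bar a_j$ and covariance
$$\Lambda_j=d^{-1}(I+\chi\Gamma_j)^{-1}.$$
Here $\Gamma_j$ is the sum, over samples, of the projections onto the span of the points queried with that sample. For $\sigma=0$, take the limit $\chi\to\infty$. Both the trace and the rank of $\Gamma_j$ are at most $j$. Hence
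$$\mathbb E\|\bar a_{N_0}\|^2=\mathbb E\operatorname{tr}(I/d-\Lambda_{N_0})\le N_0\min\{1,\chi\}/d\le c^2/32 .$$
We bound the probabilities of three events.

- The means $\bar a_j$ form a martingale. By Doob's inequality, $\max_{j\le N_0}\|\bar a_j\|>c/2$ has probability at most $1/8$.
- Since $\Lambda_{j-1}\preceq I/d$, the event $\langle a-\bar a_{j-1},x_j\rangle>c\|x_j\|/2$ has probability at most $e^{-c^2d/8}$. By (14) and $N_0+1\le dB$, its union over $j\le N_0+1$ has probability at most $1/4$.
- Since $\operatorname{Var}\|a\|^2=2/d$ and $d\ge128$, Chebyshev's inequality shows that $a$ is inadmissible with probability at most $1/8$.

Outside these events, $a$ is admissible and $\varphi_a(x_j)\ge0$ for all $j\le N_0+1$, in both runs. Some admissible $a$ therefore has this property with probability at least $1/2$. On that instance, the algorithm succeeds with probability at least $2/3$. It must then make more than $N_0$ queries with probability at least $1/6$. Thus $N\ge(N_0+1)/6=\Omega((1-\alpha)dB)$. ∎

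For part (b), we use the following special cases of Theorems 2.1 and 2.3 of Xia and Yuan [15].

**Cited result.** *There are universal constants $c_1,C_1>0$ with the following property. Let $K'=L'H/\epsilon^2\ge C_1$ and $d\ge C_1K'\log(2+K'B)$. Consider randomized algorithms that find an $\epsilon$-stationary point, with probability at least $2/3$, of every $L'$-smooth $f:\mathbb R^d\to\mathbb R$ with initial gap at most $H$. With exact values, their worst-case expected cost is at least $c_1dK'$. With samples satisfying $\mathbb E\,\mathrm{Lip}(f_\xi)^2\le\sigma^2$, where $\sigma^2\ge L'H$, it is at least $c_1dK'\sigma^2/\epsilon^2$.*

In both regimes of part (b), this bound is $\Omega(dK'B)$.

**Proof of Theorem 3(b).** We treat the terms of (6) separately.

*Finding the subspaces.* Part (a) gives $\Omega_\alpha(B(m+n)r)$ in the first regime. Its instances also belong to the second regime. Indeed, their samples have root mean square Lipschitz constant at most $18\epsilon+\sigma/2$. This is at most $\sigma$ because $\sigma^2\ge LH\ge C\epsilon^2$.

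*Following the drift.* Let $L'=\min\{L,\rho_1\epsilon_0/r\}$ and $K'=L'H/\epsilon^2$, so that $D_1\le r+100rK'$. If $K'<C_1$, then $D_1=O(r)$ and the preceding bound suffices.

Otherwise take any instance $f$ on $\mathbb R^{m\times r}$ from the cited class. Set $\mathcal F(W)=f(x)$, where $x$ is the first $r$ columns of $W$. Let $Q$ project onto the first $r$ coordinates. With $g=\nabla f(x)$ and $s=\epsilon_0^2/r$, define
$$A=(gg^\top+sI)^{-1},\qquad P(W)=gg^\top A=I-sA .$$
Since $g$ has rank at most $r$, we have $P(W)\in\mathcal P_r$. In terms of the singular values $s_i$ of $g$,
$$\|g\|^2-\|P^{1/2}g\|^2=\sum_{i\le r}\frac{s\,s_i^2}{s_i^2+s}\le rs=\epsilon_0^2 .$$
The derivative of $P$ with respect to $g$ in direction $\dot g$ is $\dot P=sA(\dot gg^\top+g\dot g^\top)A$. The operator norm of $sA$ is at most one, and $\|g^\top A\|\le\sqrt r/(2\sqrt s)$. Using $\|XY\|_*\le\|X\|\,\|Y\|$, we obtain
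$$\|\dot P\|_*\le\sqrt{r/s}\,\|\dot g\|=(r/\epsilon_0)\|\dot g\| .$$
So $P(\cdot)$ is Lipschitz with constant $rL'/\epsilon_0\le\rho_1$, and $\mathcal F$ satisfies Assumption 4.

An algorithm for our class thus solves every cited instance in dimension $mr$. Consequently $N=\Omega(mrK'B)=\Omega(BmD_1)$. Transposition gives $N=\Omega_\alpha(BnD_2)$.

*Optimizing inside the subspaces.* Place any cited instance with $d=r^2$ and $L'=L$ in the upper-left $r\times r$ block of $W$. Assumption 4 holds with fixed coordinate projections. If $r^2\ge CK\log(KB)$, the cited result gives $N=\Omega(r^2KB)$.

The largest of these bounds is at least a constant times their sum, which proves both claims. ∎

## B Limitations

This work is theoretical and reports no experiments. It treats a single weight matrix, as does the analysis in [7], and its guarantees apply to HSZO rather than to AHZO. The numerical constants are large, and we do not claim optimal dependence on $\alpha$. Full optimality is proved only in the ranges of Theorem 3(b). Under Assumptions 1–2 with $\sigma\gg\epsilon$, only the identification term $B(m+n)r$ is shown to have the optimal dependence on the noise.
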